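# Submodular Function Minimization for Multiclass Queueing Systems in Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a preemptive multiclass M/M/1 queue can meet a performance target is decided by minimizing $z(X)-y(X)\,h(x(X))$ over the subsets of an $n$-element set, where $\boldsymbol x,\boldsymbol y$ are nonnegative and $h$ is nondecreasing and convex. Itoko and Iwata solved this problem in $O(n^2)$ time. We give a deterministic algorithm that uses $O(n\log n)$ arithmetic operations and comparisons, $O(n)$ evaluations of $h$, and $O(n)$ space. A matching $\Omega(n\log n)$ lower bound holds for algebraic computation trees. We also treat the case where the product term is replaced by any directionally convex function of $d$ nonnegative modular functions, given by a value oracle. For each fixed $d$, an exact minimizer is found in $O(n\log^c n)$ time, where $c$ is a constant exponential in $d$.

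## 1 Introduction

Let $V$ be a set of $n$ elements, and write $x(X):=\sum_{i\in X}x_i$ for $\boldsymbol x\in\mathbb R^V$ and $X\subseteq V$. We are given nonnegative vectors $\boldsymbol x,\boldsymbol y\in\mathbb R^V$, an arbitrary vector $\boldsymbol z\in\mathbb R^V$, and a nondecreasing convex function $h:[0,x(V)]\to\mathbb R$. The problem is to minimize

$$f(X):=z(X)-y(X)\,h(x(X))\qquad(X\subseteq V).\tag{1}$$

Throughout, an arithmetic operation on reals, a comparison, and an evaluation of a given function each take unit time.

The function $f$ is submodular, that is, $f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y)$ for all $X,Y\subseteq V$ (see Appendix). It can therefore be minimized in strongly polynomial time, either by the ellipsoid method [11] or by combinatorial algorithms [13, 20]. See Jiang [14] and Ene and Nguyen [7] for later general algorithms. Itoko and Iwata [12] obtained a much better bound for (1), with $\boldsymbol z$ and $h$ nonnegative. They showed that the minimum is attained at a lower vertex of a three-dimensional zonotope, and they visited all such vertices in $O(n^2)$ time by sweeping a line arrangement. To our knowledge, this has remained the best bound. Algorithms running in $O(n\log n)$ time are known when $\boldsymbol y$ is proportional to $\boldsymbol x$ [8, 9], and when $h$ is linear and $\boldsymbol x,\boldsymbol y$ have disjoint supports [19].

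We show that (1) can be minimized in $O(n\log n)$ time and $O(n)$ space (Theorem 3.5). The algorithm evaluates $h$ only $O(n)$ times, always at subset sums of $\boldsymbol x$, and needs no general position assumption. The running time is optimal in the algebraic computation tree model, even for the queueing application (Theorem 4.1).

The arrangement can have order $n^2$ cells, so we must avoid visiting most of them. We show that certain points of the plane, called pivots, split the problem into two subproblems on disjoint ground sets. We then construct a line on which every point gives a balanced split, and we locate a pivot on that line. Both steps take linear time, and the resulting algorithm resembles quicksort.

The splitting argument extends to

$$X\mapsto z(X)-g\big(w_1(X),\dots,w_d(X)\big),\tag{2}$$

where $\boldsymbol w_1,\dots,\boldsymbol w_d\in\mathbb R^V$ are nonnegative and $g$ is *directionally convex*, meaning supermodular and convex in each variable separately. For smooth $g$, this says that all second partial derivatives are nonnegative. Problems of this form with convex $g$ have been solved by enumerating the vertices of a zonotope [2, 18], of which there can be order $n^d$. For the sum of two convex functions of one variable, which arises in inventory network design, Shu, Teo, and Shen [21] gave an $O(n^2\log n)$ algorithm. We minimize (2) exactly in $O(n\log^c n)$ time for every fixed $d$, with $c=2^{d+2}-3$ (Theorem 5.4). Thus the exponent of $n$ does not grow with $d$, although the logarithmic factor is large.

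Section 2 recalls the queueing problem. Section 3 develops the $O(n\log n)$ algorithm and applies it to targets that cannot be met. Section 4 proves the lower bound, and Section 5 treats (2).

## 2 Multiclass Queueing Systems

We recall from [12] how (1) arises. We also recall the simpler nonpreemptive case, whose solution is the model for our result.

### 2.1 Preemptive M/M/1

A single server handles job classes indexed by $V$. Jobs of class $i$ arrive in a Poisson stream of rate $\lambda_i>0$ and have exponential service times of rate $\mu_i>0$. Put $\rho_i:=\lambda_i/\mu_i$, and let $s_i$ be the mean time that a job of class $i$ spends in the system. A vector $\boldsymbol s$ is *achievable* if some control policy realizes it. We use the characterization of Coffman and Mitrani in the form given in [12].

**Theorem 2.1 ([6])** Suppose that $\rho(V)<1$ and preemption is allowed. Then $\boldsymbol s$ is achievable if and only if

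$$\sum_{i\in X}\rho_is_i\ \ge\ \frac{\sum_{i\in X}\rho_i/\mu_i}{1-\rho(X)}\qquad(X\subseteq V).\tag{3}$$

For a target $\check{\boldsymbol s}$, set

$$x_i:=\rho_i,\qquad y_i:=\rho_i/\mu_i,\qquad z_i:=\rho_i\check s_i,\qquad h(\tau):=1/(1-\tau).\tag{4}$$

The target is achievable exactly when $\min f=0$.

### 2.2 Nonpreemptive M/G/1

Without preemption, the corresponding test minimizes $z(X)-\kappa(x(X))$ for a convex function $\kappa$. If $V$ is sorted by $z_i/x_i$, then some prefix is a minimizer [9]. The ordering does not depend on $\kappa$.

We shall find an ordering with the same property for (1). An ordering of $V$ is called *universal* if, for every convex $\kappa:[0,x(V)]\to\mathbb R$, one of its $n+1$ prefixes minimizes $f(X)-\kappa(x(X))$ over all $X\subseteq V$. In particular, one of the prefixes minimizes $f$.

## 3 Divide-and-Conquer Approach

This section constructs a universal ordering. Section 3.1 gives a condition under which the problem splits, and Section 3.2 finds a balanced split that satisfies it. Section 3.3 assembles the algorithm.

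### 3.1 Splitting the Ground Set

We state the splitting argument in a form that also serves Section 5. Let $\boldsymbol x\ge\boldsymbol 0$, and let $F(X,\tau)$ be a real function of $X\subseteq V$ and $\tau\in[0,x(V)]$ with the following properties.

- **(F1)** $F(X,\cdot)$ is concave for each $X$.
- **(F2)** $F(Y,\tau)-F(X,\tau)$ is nonincreasing in $\tau$ whenever $X\subseteq Y$.
- **(F3)** $F(\cdot,\tau)$ is submodular for each $\tau$.

We wish to minimize $\Phi(X):=F(X,x(X))$. The function (1) is obtained from $F(X,\tau)=z(X)-y(X)h(\tau)$.

**Lemma 3.1** Let $t\in[0,x(V)]$ and $\alpha\in\mathbb R$, let $A$ minimize $F(\cdot,t)-\alpha x(\cdot)$, and put
$$\Lambda:=F(A,t)+\alpha\,(t-x(A)).$$
Let $X$ satisfy $\Phi(X)<\Lambda$, and put $r:=x(X)$ and $\phi(\tau):=F(X,\tau)+\alpha\tau$. Then $\phi(r)<\phi(t)$, and in particular $r\ne t$. If $r<t$, then $\Phi(X\cap A)\le\Phi(X)$. If $r>t$, then $\Phi(X\cup A)\le\Phi(X)$.

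*Proof.* The choice of $A$ gives $\Lambda\le F(X,t)+\alpha(t-r)$. Hence $\phi(r)=\Phi(X)+\alpha r<\Lambda+\alpha r\le\phi(t)$.

Suppose that $r<t$, and put $r':=x(X\cap A)\le r$. Since $\phi$ is concave and $\phi(r)<\phi(t)$, we have $\phi(r')\le\phi(r)$. Using (F2), (F3), and the choice of $A$ in turn, we get
$$F(X,r')-F(X\cap A,r')\ge F(X,t)-F(X\cap A,t)\ge F(X\cup A,t)-F(A,t)\ge\alpha(r-r').$$
Therefore $\Phi(X\cap A)\le\phi(r')-\alpha r\le\phi(r)-\alpha r=\Phi(X)$.

Suppose that $r>t$, and put $r':=x(X\cup A)\ge r$. Concavity again gives $\phi(r')\le\phi(r)$. The same three facts give
$$F(X\cup A,r')-F(X,r')\le F(X\cup A,t)-F(X,t)\le F(A,t)-F(X\cap A,t)\le\alpha(r'-r).$$
Therefore $\Phi(X\cup A)\le\phi(r')-\alpha r\le\Phi(X)$. □

The estimate of $\Lambda$ in the next proof is a two-point version of the calculation in [12, Theorem 3.4].

**Lemma 3.2** Suppose that $A\subseteq B$ both minimize $F(\cdot,t)-\alpha x(\cdot)$ and that $x(A)\le t\le x(B)$. Then $\Phi$ has a minimizer that is contained in $A$ or contains $B$.

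*Proof.* The sets $A$ and $B$ give the same value of $\Lambda$. Put $a:=x(A)$ and $b:=x(B)$, and write $t=(1-\theta)a+\theta b$ with $0\le\theta\le1$. Averaging the two expressions for $\Lambda$ and applying (F1) and then (F2), we obtain

$$\begin{aligned}
\Lambda&=(1-\theta)F(A,t)+\theta F(B,t)\\
&\ge(1-\theta)^2F(A,a)+\theta(1-\theta)\big(F(A,b)+F(B,a)\big)+\theta^2F(B,b)\\
&\ge(1-\theta)\Phi(A)+\theta\,\Phi(B).
\end{aligned}$$

If $A$ or $B$ minimizes $\Phi$, there is nothing to prove. Otherwise, a minimizer $X$ satisfies $\Phi(X)<\Lambda$. By Lemma 3.1, the set $X\cap A$ is a minimizer if $x(X)<t$, and $X\cup B$ is a minimizer if $x(X)>t$. □

### 3.2 Finding a Balanced Pivot

A subproblem is specified by disjoint sets $P,U\subseteq V$ and concerns the sets $P\cup X$ with $X\subseteq U$. Put $\xi:=x(P)$ and $m:=|U|\ge1$. In this subsection we assume that $x_i>0$ for all $i\in U$.

Each point $(\alpha,\beta)$ of the plane determines the sets

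$$A:=\{i\in U\mid z_i<\alpha x_i+\beta y_i\},\qquad B:=\{i\in U\mid z_i\le\alpha x_i+\beta y_i\}.\tag{5}$$

We call $(\alpha,\beta)$ a *pivot* if

$$h(\xi+x(A))\le\beta\le h(\xi+x(B)).\tag{6}$$

Section 3.3 shows that Lemma 3.2 applies at any pivot, leaving subproblems on $A$ and on $U\setminus B$. To make both sets small, we look for a pivot on the line dual to an approximate centerpoint. The construction of this point is the planar case of one by Mulzer and Werner [17]. We include the proof to cover degenerate inputs.

**Lemma 3.3** In $O(m)$ time, one can find a line $L:\alpha=\bar v-\beta\bar u$ such that $|A|\le3m/4$ and $|U\setminus B|\le3m/4$ at every point of $L$.

*Proof.* Consider the points $(u_i,v_i):=(y_i/x_i,z_i/x_i)$ for $i\in U$, counted with multiplicity. Let $\bar u$ be the $\lceil m/2\rceil$th smallest $u_i$. Pair the $\lfloor m/2\rfloor$ leftmost points arbitrarily with the $\lfloor m/2\rfloor$ rightmost points, breaking ties by index. If $m$ is odd, the middle point forms a group by itself.

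The convex hull of each of these $\lceil m/2\rceil$ groups meets the vertical line $u=\bar u$. Mark one common point for each group, and let $\bar v$ be a median of the heights of the marked points. Linear-time selection [5] does all this in $O(m)$ time.

A closed half-plane containing $(\bar u,\bar v)$ contains the upward or the downward ray from that point. It therefore contains the marked points of at least $m/4$ groups, and hence a member of each of those groups. For $(\alpha,\beta)\in L$, apply this to the half-planes $v\ge\alpha+\beta u$ and $v\le\alpha+\beta u$. We obtain $|U\setminus A|\ge m/4$ and $|B|\ge m/4$. □

The search along $L$ follows the prune-and-search method of Megiddo [16].

**Lemma 3.4** The line $L$ contains a pivot. Given $\xi$, one can be found in $O(m)$ time with $O(1+\log m)$ evaluations of $h$, all at subset sums of $\boldsymbol x$.

*Proof.* Parametrize $L$ by $\beta$, and denote the sets (5) by $A_\beta$ and $B_\beta$. Membership of $i$ in these sets is determined by the sign of $(v_i-\bar v)-\beta(u_i-\bar u)$. This sign is constant if $u_i=\bar u$. Otherwise it changes at a single value of $\beta$, the *breakpoint* of $i$.

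We maintain a nonempty open interval $I=(\beta_1,\beta_2)$, initially $\mathbb R$, whose finite endpoints satisfy

$$\beta_1<h(\xi+x(A_{\beta_1})),\qquad h(\xi+x(B_{\beta_2}))<\beta_2.\tag{7}$$

While $I$ contains breakpoints, we test (6) at their median $\beta$. If (6) holds, we stop. If its left inequality fails, we set $\beta_1:=\beta$, and if its right inequality fails, we set $\beta_2:=\beta$. This preserves (7) and leaves at most half of the breakpoints in $I$.

An element with no breakpoint in $I$ has constant sign on $I$, so its contributions to $x(A_\beta)$ and $x(B_\beta)$ can be kept in two running totals. Each step then takes time proportional to the number of breakpoints in $I$ and evaluates $h$ twice. This gives the stated bounds.

If $I$ contains no breakpoint, then $A_\beta$ is a fixed set $A$ throughout $I$. By continuity, $A_{\beta_1}\subseteq A$ if $\beta_1$ is finite, and $A\subseteq B_{\beta_2}$ if $\beta_2$ is finite. Since $h$ is nondecreasing, (7) shows that $\beta:=h(\xi+x(A))$ lies in $I$. This value satisfies (6). □

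### 3.3 Finding the Minimum Value

The following procedure lists the elements of $U$.

> **Order$(U,\xi)$**
>
> 1. If $U=\emptyset$, return the empty list.
> 2. Find $L$ by Lemma 3.3 and a pivot on $L$ by Lemma 3.4. Let $A$ and $B$ be the sets (5) at this pivot.
> 3. Return Order$(A,\xi)$, followed by the elements of $B\setminus A$ in any order, followed by Order$(U\setminus B,\ \xi+x(B))$.

**Theorem 3.5** Let $\boldsymbol x,\boldsymbol y\ge\boldsymbol 0$ and $\boldsymbol z\in\mathbb R^V$, and let $h$ be nondecreasing and convex. A universal ordering, and hence a minimizer of $f$, can be found deterministically in $O(n\log n)$ time and $O(n)$ space. The algorithm evaluates $h$ only $O(n)$ times, at subset sums of $\boldsymbol x$.

*Proof.* Both $f$ and the procedure depend on $h$ only through its values at subset sums. By interpolating these values linearly, we may assume for the analysis that $h$ is continuous.

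First suppose that all $x_i$ are positive. Fix a convex function $\kappa$. For disjoint sets $P,U$ with $\xi=x(P)$, define
$$F(X,\tau):=z(P\cup X)-y(P\cup X)\,h(\xi+\tau)-\kappa(\xi+\tau)\qquad(X\subseteq U,\ 0\le\tau\le x(U)).$$
This function satisfies (F1)–(F3), and $\Phi(X)=f(P\cup X)-\kappa(x(P\cup X))$. We show by induction on $|U|$ that a prefix of Order$(U,\xi)$ minimizes $\Phi$. This is clear for $U=\emptyset$.

Let $(\alpha,\beta)$ be the pivot. By (6) and the continuity of $h$, there is $t\in[x(A),x(B)]$ with $h(\xi+t)=\beta$. Up to an additive constant,
$$F(X,t)-\alpha x(X)=\sum_{i\in X}(z_i-\alpha x_i-\beta y_i),$$
and this is minimized by both $A$ and $B$. By Lemma 3.2, some minimizer of $\Phi$ is contained in $A$ or contains $B$. In the first case, apply the induction hypothesis to $(P,A)$. In the second, apply it to $(P\cup B,U\setminus B)$. Either way, a prefix of the returned list is a minimizer. Since the procedure does not use $\kappa$, the ordering Order$(V,0)$ is universal.

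The recursion has depth $O(\log n)$, and the calls at any one depth have disjoint ground sets. Hence the time is $O(n\log n)$. The sizes of nested calls decrease geometrically, so the space is $O(n)$.

To count evaluations, consider the calls with $(4/3)^j\le|U|<(4/3)^{j+1}$. None of them is nested in another, so there are at most $(3/4)^jn$ of them. Each evaluates $h$ at most $O(j+1)$ times in Step 2. Summing over $j\ge0$ gives $O(n)$.

Now allow $V_0:=\{i\mid x_i=0\}$ to be nonempty. For $X\subseteq V\setminus V_0$ with $x(X)=\tau$, a best subset of $V_0$ to add to $X$ is $N(\tau):=\{i\in V_0\mid z_i\le y_ih(\tau)\}$. Adding it lowers the objective by
$$\kappa_0(\tau):=\sum_{i\in V_0}\max\{0,\ y_ih(\tau)-z_i\},$$
which is convex in $\tau$. Let $Y_0,Y_1,\dots$ be the prefixes of Order$(V\setminus V_0,0)$. Universality, applied to $\kappa+\kappa_0$, shows that one of the sets $Y_j\cup N(x(Y_j))$ minimizes $f(X)-\kappa(x(X))$.

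These sets are nested, and we can make all of them prefixes of one ordering. Store the values $h(x(Y_j))$. For each $i\in V_0$, find by binary search the first $j$ with $z_i\le y_ih(x(Y_j))$, and insert $i$ just after $Y_j$. Elements with no such $j$ go at the very end. This step and the evaluation of $f$ on all prefixes stay within the stated bounds. □

### 3.4 Targets That Cannot Be Met

When a target is not achievable, one would like to exceed it as little as possible. A universal ordering solves this problem in linear additional time. The solution is the lexicographically optimal base of Fujishige [10], and the verification below follows his theory.

**Corollary 3.6** In the setting of Theorem 2.1, let $\check{\boldsymbol s}$ be any target. In $O(n\log n)$ time, one can find an achievable vector $\boldsymbol s^*$ that minimizes $\max_i(s_i-\check s_i)$ among all achievable vectors. The same vector minimizes $\sum_i\rho_i\,\psi(s_i-\check s_i)$ for every nondecreasing convex $\psi:\mathbb R\to\mathbb R$.

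*Proof.* Use the data (4), and let $Y_0,\dots,Y_n$ be the prefixes of a universal ordering. The lower convex hull of the points $(x(Y_j),f(Y_j))$ can be computed in $O(n)$ time. Let its vertices correspond to $\emptyset=P_0\subset\dots\subset P_q=V$, and let its slopes be $\sigma_1<\dots<\sigma_q$. Define $s_i^*:=\check s_i-\sigma_j$ for $i\in P_j\setminus P_{j-1}$.

The set $P_{j-1}$ minimizes $f(\cdot)-\sigma_jx(\cdot)$ among the prefixes, and hence among all subsets. For $X\subseteq V$, put $X_j:=X\cap(P_j\setminus P_{j-1})$. Minimality and submodularity give
$$\sigma_j\,x(X_j)\le f(P_{j-1}\cup X_j)-f(P_{j-1})\le f(X\cap P_j)-f(X\cap P_{j-1}).$$
Summing over $j$ yields $\sum_{i\in X}\rho_i(\check s_i-s_i^*)\le f(X)$, which is (3) for $\boldsymbol s^*$. Equality holds for each $X=P_j$.

Any achievable $\boldsymbol s$ therefore satisfies $D_j:=\sum_{i\in P_j}\rho_i(s_i-s_i^*)\ge0$. From $D_1\ge0$ we get $\max_i(s_i-\check s_i)\ge-\sigma_1=\max_i(s_i^*-\check s_i)$.

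Next, let $\pi_j$ be a subgradient of $\psi$ at $-\sigma_j$, so that $\pi_1\ge\dots\ge\pi_q\ge\pi_{q+1}:=0$. Then
$$\sum_{i\in V}\rho_i\big(\psi(s_i-\check s_i)-\psi(s_i^*-\check s_i)\big)\ge\sum_{j=1}^q\pi_j(D_j-D_{j-1})=\sum_{j=1}^q(\pi_j-\pi_{j+1})D_j\ge0.\qquad\square$$

## 4 Lower Bound

We use a theorem of Ben-Or [4]. If $W\subseteq\mathbb R^n$ has $N$ connected components, then every algebraic computation tree deciding membership in $W$ has depth at least $c_1\log N-c_2n$, where $c_1,c_2$ are positive absolute constants.

**Theorem 4.1** Every algebraic computation tree that tests achievability in a preemptive M/M/1 with $n$ classes has depth $\Omega(n\log n)$, even if $\lambda_i=1/(n+1)$ and $\mu_i=1$ for all $i$. The same bound holds for minimizing (1) with $h(\tau)=1/(1-\tau)$.

*Proof.* For these rates, (3) reads $s(X)\ge G(|X|)$, where $G(j):=(n+1)j/(n+1-j)$. The numbers $a_j:=G(j)-G(j-1)$ are positive and strictly increasing. Let $W$ be the set of achievable vectors $\boldsymbol s$ with $s(V)=G(n)$ and $\sum_is_i^2=\sum_ja_j^2$. A test for achievability gives a test for $W$ with $O(n)$ further operations.

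Every permutation of $(a_1,\dots,a_n)$ belongs to $W$. Conversely, let $\boldsymbol s\in W$, indexed so that $s_1\le\dots\le s_n$. The sums $E_j:=\sum_{i\le j}(s_i-a_i)$ are nonnegative, and $E_n=0$. With $b_j:=s_j+a_j$, summation by parts gives
$$0=\sum_{j=1}^n(a_j^2-s_j^2)=\sum_{j=1}^{n-1}E_j\,(b_{j+1}-b_j).$$
The $b_j$ are strictly increasing, so every $E_j$ vanishes and $s_j=a_j$ for all $j$. Thus $W$ consists of $n!$ points, and Ben-Or's theorem gives the first assertion. The second follows because a minimizer of $f$ decides achievability in $O(n)$ further operations. □

The number of evaluations in Theorem 3.5 is also optimal, up to a constant factor, for deterministic algorithms that compute $\min f$ from an oracle for $h$. Take $x_j=y_j=1$, $z_j=j^3-(j-1)^3$, and $h(\tau)=\tau^2$. Then $f\ge0$, and $f(\{1,\dots,j\})=0$ for every $j$. Suppose that some $j\in\{1,\dots,n-1\}$ is never queried. Replacing $h$ by its chord on a small interval around $j$ changes no answer of the oracle, but makes the minimum negative.

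## 5 Several Modular Functions

Fix $d$, and let $g$ be a directionally convex function on the box $\prod_{j=1}^d[0,w_j(V)]$, with an oracle for its values on that box. We minimize (2) by freezing the arguments of $g$ one at a time. The scheme is related to divide-and-conquer search in multidimensional Monge arrays [1]. In this section, $\log n$ stands for $\log(n+2)$.

### 5.1 Stable Sets

For $0\le k\le d$, define
$$f_k(X;A):=z(X)-g\big(w_1(A),\dots,w_k(A),w_{k+1}(X),\dots,w_d(X)\big).$$
We call $A$ *$k$-stable* for the cost vector $\boldsymbol z$ if it minimizes $f_k(\cdot\,;A)$. The $0$-stable sets are the minimizers of (2). At the other extreme, the set $\{i\mid z_i<0\}$ is $d$-stable.

For $P\subseteq Q$, the *subproblem* $[P,Q]$ restricts both $X$ and $A$ to lie between $P$ and $Q$. It is an instance of the same kind on $Q\setminus P$, with the arguments of $g$ shifted by $w_1(P),\dots,w_d(P)$.

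Stable sets are fixed points of a monotone correspondence. The next lemma is the standard monotonicity argument in the tradition of Tarski [22] and Topkis [23].

**Lemma 5.1** In each of the following cases, every $k$-stable set of the indicated subproblem is $k$-stable for the whole problem.

1. The subproblem $[\emptyset,C]$, if $f_k(\cdot\,;C)$ has a minimizer contained in $C$.
2. The subproblem $[C,V]$, if $f_k(\cdot\,;C)$ has a minimizer containing $C$.
3. The subproblem $[\emptyset,C\cap C']$, if $C$ and $C'$ are $k$-stable.

*Proof.* The inequality in the Appendix, applied to the increment contributed by $X\setminus Y$, gives

$$f_k(X\cap Y;A)+f_k(X\cup Y;B)\le f_k(X;A)+f_k(Y;B)\qquad(A\subseteq B).\tag{8}$$

Let $Y$ minimize $f_k(\cdot\,;C)$. By (8), every $X$ satisfies $f_k(X\cap Y;A)\le f_k(X;A)$ when $A\subseteq C$, and $f_k(X\cup Y;A)\le f_k(X;A)$ when $A\supseteq C$. This proves the first two cases. For the third, apply the first inequality with $Y=C$ and then with $Y=C'$. □

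Now let $k<d$ and $\boldsymbol x:=\boldsymbol w_{k+1}$. For two sets $A^-$ and $A^+$, consider the following conditions, in which $f_k$ refers to the original costs $\boldsymbol z$.

- **(a)** $f_k(\cdot\,;A^-)$ has a minimizer contained in $A^-$.
- **(b)** $f_k(\cdot\,;A^+)$ has a minimizer containing $A^+$.

**Lemma 5.2** Let $\alpha\in\mathbb R$, and let $\mathcal S$ be the family of $(k+1)$-stable sets for the costs $\boldsymbol z-\alpha\boldsymbol x$.

1. If $A^-\in\mathcal S$ and $x(A^-)=x(V)$, then (a) holds.
2. If $A^+\in\mathcal S$ and $x(A^+)=0$, then (b) holds.
3. If $A^-,A^+\in\mathcal S$ and $A^-\subseteq A^+$, then (a) or (b) holds.

*Proof.* Write
$$g_{A,X}(\tau):=g\big(w_1(A),\dots,w_k(A),\tau,w_{k+2}(X),\dots,w_d(X)\big).$$
For $A\in\mathcal S$, the function $F(X,\tau):=z(X)-g_{A,X}(\tau)$ satisfies (F1)–(F3) by the Appendix, and $\Phi=f_k(\cdot\,;A)$. Membership in $\mathcal S$ says that $A$ minimizes $F(\cdot,t)-\alpha x(\cdot)$ for $t=x(A)$. Lemma 3.1 therefore applies with $\Lambda=\Phi(A)$.

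Suppose that $A^-\in\mathcal S$ and (a) fails. Let $X^-$ be any minimizer of $f_k(\cdot\,;A^-)$. Neither $A^-$ nor $X^-\cap A^-$ is a minimizer, so Lemma 3.1 gives

$$x(A^-)<x(X^-),\qquad\frac{g_{A^-,X^-}(x(X^-))-g_{A^-,X^-}(x(A^-))}{x(X^-)-x(A^-)}>\alpha.\tag{9}$$

Likewise, if $A^+\in\mathcal S$ and (b) fails, then every minimizer $X^+$ of $f_k(\cdot\,;A^+)$ satisfies

$$x(X^+)<x(A^+),\qquad\frac{g_{A^+,X^+}(x(A^+))-g_{A^+,X^+}(x(X^+))}{x(A^+)-x(X^+)}<\alpha.\tag{10}$$

The first two assertions follow.

For the third, suppose that both (a) and (b) fail. By (8), we may replace $X^-$ and $X^+$ by their intersection and union, so assume $X^-\subseteq X^+$. Then
$$x(A^-)<x(X^-)\le x(X^+)<x(A^+).$$
By convexity, the slope in (9) does not decrease when its interval is replaced by $[x(X^+),x(A^+)]$. By supermodularity, it does not decrease when $g_{A^-,X^-}$ is then replaced by $g_{A^+,X^+}$. This contradicts (10). □

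### 5.2 Finding a Balanced Split

Assume $n\ge1$. Call a set *small* if it has at most $n/2$ elements, and *large* otherwise. A *$k$-split* is a pair of a small set $A^-$ and a large set $A^+$ for which (a) or (b) holds. We find one by the parametric search of Megiddo [15]. Because the search will be nested, we first specify the algorithms to which it applies.

Call a number a *cost number* if it is obtained arithmetically from the entries of $\boldsymbol z$, possibly together with other data. Call all other numbers *plain*. An algorithm is *linear* if it uses cost numbers only in additions, subtractions, multiplications by plain numbers, and sign tests. In particular, it evaluates $g$ only at plain arguments.

The sign tests of cost numbers are grouped into *rounds*. In one round, the algorithm submits a list of cost numbers and receives all their signs. A linear algorithm has *exponent $c$* if it runs in $O(n\log^cn)$ sequential time with $O(\log^cn)$ rounds.

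**Lemma 5.3** Suppose that a $(k+1)$-stable set can be found for every instance by a linear algorithm $\mathcal A$ of exponent $c\ge1$. Then a $k$-split can be found by a linear algorithm of exponent $2c+1$.

*Proof.* Let $A(\alpha)$ be the output of $\mathcal A$ for the costs $\boldsymbol z-\alpha\boldsymbol x$. We maintain a nonempty open interval $I=(\alpha_1,\alpha_2)$, initially $\mathbb R$. The invariant is that $A(\alpha_1)$ is small if $\alpha_1$ is finite, and $A(\alpha_2)$ is large if $\alpha_2$ is finite. No monotonicity of $A(\alpha)$ is assumed.

Simulate $\mathcal A$ with $\alpha$ as a symbol. Each of its cost numbers has the form $a+b\alpha$, where $a$ is a cost number or a constant and $b$ is plain. At each round, sort the roots $-a/b$ of the submitted numbers with $b\ne0$, together with the finite endpoints of $I$, by Batcher's network [3]. For $N$ numbers this takes $O(N\log^2N)$ time and $O(\log^2N)$ rounds.

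While $I$ contains some of these roots, run $\mathcal A$ at the median root $\alpha$ in $I$. Replace $\alpha_1$ by $\alpha$ if $A(\alpha)$ is small, and replace $\alpha_2$ by $\alpha$ otherwise. After $O(\log n)$ runs, every submitted number has constant sign on $I$. For $b\ne0$ this sign is read from the sorted list, and for $b=0$ it is obtained in one more round. The simulation then continues.

The simulation ends with a set $A^*$ such that $A(\alpha)=A^*$ for all $\alpha\in I$. Stability of a fixed set is a finite system of weak linear inequalities in $\alpha$. Hence $A^*$ is also $(k+1)$-stable at the finite endpoints of $I$. There are three cases.

- Suppose that $A^*$ is small and $\alpha_2=+\infty$. Comparing $A^*$ with $V$ as $\alpha\to+\infty$ gives $x(A^*)=x(V)$. By Lemma 5.2(1), the pair $(A^*,V)$ is a $k$-split.
- Suppose that $A^*$ is large and $\alpha_1=-\infty$. Comparing $A^*$ with $\emptyset$ gives $x(A^*)=0$. By Lemma 5.2(2), the pair $(\emptyset,A^*)$ is a $k$-split.
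- Otherwise, at one finite endpoint $\alpha$ we have a small set $C$ and a large set $A^+$ that are both $(k+1)$-stable for $\boldsymbol z-\alpha\boldsymbol x$. Run $\mathcal A$ with these costs on $[\emptyset,C\cap A^+]$, and let $A^-$ be the output. It is small and contained in $A^+$, and it is $(k+1)$-stable by Lemma 5.1(3). By Lemma 5.2(3), the pair $(A^-,A^+)$ is a $k$-split.

The roots $-a/b$, and the costs $z_i-\alpha x_i$ at those roots, are formed by permitted operations. Thus the new algorithm is linear. It runs $\mathcal A$ a total of $O(\log^{c+1}n)$ times. Sorting adds $O(n\log^{c+2}n)$ time and $O(\log^{c+2}n)$ rounds. Since $c\ge1$, the exponent is $2c+1$. □

### 5.3 Finding the Minimum Value

**Theorem 5.4** Fix $d\ge1$. Let $\boldsymbol w_1,\dots,\boldsymbol w_d\ge\boldsymbol 0$ and $\boldsymbol z\in\mathbb R^V$, and let $g$ be a directionally convex function on $\prod_j[0,w_j(V)]$ given by a value oracle. A minimizer of (2) can be found deterministically in $O(n\log^cn)$ time, where $c=2^{d+2}-3$.

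*Proof.* Put $c_l:=2^{l+2}-3$, so that $c_0=1$ and $c_l=2c_{l-1}+3$. We prove the following by induction on $l$: for every fixed $k\ge0$, when $g$ has $k+l$ arguments, a $k$-stable set can be found by a linear algorithm of exponent $c_l$. The theorem is the case $k=0$, $l=d$.

For $l=0$, return $\{i\mid z_i<0\}$. Let $l\ge1$. By the induction hypothesis and Lemma 5.3, for each fixed $k$ we can find a $k$-split with exponent $2c_{l-1}+1$.

First let $k=0$. The function $f_0(\cdot\,;A)$ is (2), whatever $A$ is. For a $0$-split, some minimizer therefore lies in $[\emptyset,A^-]$ or in $[A^+,V]$. Both subproblems have at most $n/2$ elements. Split both again, and continue until the ground sets are empty.

This recursion has $O(\log n)$ levels, each of total size at most $n$. We process it level by level, running the subproblems of one level together and merging their rounds. Each subproblem $[P,Q]$ carries $z(P)$ and $w_1(P),\dots,w_l(P)$, so each of the $O(n)$ final candidates can be evaluated in constant time. A tournament selects the best in $O(\log n)$ rounds. The exponent is $2c_{l-1}+2$.

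Now let $k\ge1$, and find a $k$-split. The function $f_k(\cdot\,;A^-)$ has the form (2) with $l$ modular functions. By the case just proved, we can minimize it over all sets and over the subsets of $A^-$. Comparing the two values decides whether (a) holds.

If (a) holds, continue with the subproblem $[\emptyset,A^-]$. Otherwise (b) holds, and we continue with $[A^+,V]$. By Lemma 5.1, any $k$-stable set of the chosen subproblem is $k$-stable for the current problem. After $O(\log n)$ such steps the ground set is empty, and the only remaining set is stable. Each step has exponent $2c_{l-1}+2$, so the whole algorithm has exponent $2c_{l-1}+3=c_l$. □

## 6 Conclusion

In the algebraic computation tree model, testing achievability in a preemptive multiclass M/M/1 has complexity $\Theta(n\log n)$. The upper bound holds for every function of the form (1), and the same computation finds the achievable performance that exceeds a target least. For any fixed number of nonnegative modular functions, directional convexity is enough for exact minimization in nearly linear time.

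We do not know whether the logarithmic exponent in Theorem 5.4 can be made polynomial in $d$. Our algorithms produce performance vectors but not control policies, so they do not settle the question in [12] of constructing a policy quickly.

## Appendix

We recall the well-known fact that a directionally convex function $g$ on a box has nondecreasing increments. If $\boldsymbol a\le\boldsymbol b$, $\boldsymbol\delta\ge\boldsymbol 0$, and both $\boldsymbol a$ and $\boldsymbol b+\boldsymbol\delta$ lie in the box, then

$$g(\boldsymbol a+\boldsymbol\delta)-g(\boldsymbol a)\le g(\boldsymbol b+\boldsymbol\delta)-g(\boldsymbol b).\tag{11}$$

Suppose first that only the $j$th coordinate of $\boldsymbol\delta$ is nonzero. Move from $\boldsymbol a$ to $\boldsymbol b$ one coordinate at a time. The increment does not decrease when the $j$th coordinate is raised, by convexity, or when any other coordinate is raised, by supermodularity. For general $\boldsymbol\delta$, add its coordinates one at a time and sum the resulting inequalities.

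Taking $a_j=w_j(X\cap Y)$, $b_j=w_j(Y)$, and $\delta_j=w_j(X\setminus Y)$ in (11) shows that (2) is submodular. This includes (1), since $(\tau,\eta)\mapsto\eta\,h(\tau)$ is directionally convex for $\eta\ge0$.

To obtain (8), make the same choice for $j>k$, and take $a_j=w_j(A)$, $b_j=w_j(B)$, and $\delta_j=0$ for $j\le k$. For the function $F$ in the proof of Lemma 5.2, property (F1) is the convexity of $g$ in its $(k+1)$st variable. Properties (F2) and (F3) are instances of (11) with $\delta_1=\dots=\delta_{k+1}=0$.
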